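\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\V}{\mathsf{V}}
\newcommand{\ve}{\varnothing}
\newcommand{\sub}{\subseteq}
\newcommand{\bx}[1]{\llbracket #1\rrbracket}
\newcommand{\dm}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\All}{\mathsf{A}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Cf}{\mathsf{C}_{\mathrm{fin}}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\dn}{\mathrm{dn}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\EXP}{\textnormal{\textsc{ExpTime}}}

\begin{document}
\title{The Logic of Preference and Functional Dependence over Finite Games:\\ Completeness and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Preference and Functional Dependence over Finite Games}
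\institute{}
\maketitle

\begin{abstract}
The logic of preference and functional dependence (LPFD) of Chen, Shi and Wang describes games with an arbitrary set of feasible strategy profiles and with preorders as preferences. It lacks the finite model property, so its calculus and its decision procedure do not determine the laws of finite games. We prove that these laws are axiomatized by adding one maximality scheme for single players and, if the set of players is finite, a scheme saying that a profile is fixed by its actions. With at least two players, finite satisfiability is \EXP-complete.

We then consider finitely many players with total preferences, and add an operator for what a coalition can guarantee. Finite satisfiability has the same complexity for \emph{tame} formulas, in which no universal modality involving the preferences of several players lies under another universal modality. For each fixed set of players, the upper bound extends to cooperative games, with coalition atoms in place of dependence atoms. In particular, it is decidable whether a given tame hypothesis forces every finite cooperative game to have a non-empty core.
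\end{abstract}

\section{Introduction}

Dependence, preference and coalitional power meet in the stability notions of game theory. Whether a profile is stable depends on which deviations are feasible, who gains from them, and who can enforce them. Logics have been developed for functional dependence \cite{BB21}, for ceteris paribus preference \cite{BGR09} and for coalitional games \cite{AHW09}. Chen, Shi and Wang \cite{CSW22} combine the three themes in their logic LPFD. They express Nash equilibrium and Pareto optimality in it, axiomatize it and prove it decidable. They also introduce models of cooperative games, and express the core of such a game with the help of nominals.

Their completeness and decidability theorems concern the class of \emph{all} models, and game theory often needs smaller classes. First, many of its arguments depend on finiteness. Even the statement that some profile is Pareto optimal, which is true in every finite game, is not a theorem of LPFD. Since LPFD lacks the finite model property \cite{CSW22}, it is not clear from its general theory that the laws of finite games can be enumerated at all. Second, the cooperative games of \cite{CSW22} have total preferences and a special coalition structure, and no decision procedure is given for reasoning about them.

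We solve the first problem completely. Consider the scheme
\[
\Ex\phi\to\Ex(\phi\wedge\Box_x\neg\phi),\tag{Max}
\]
which says that if some profile satisfies $\phi$, then there is a $\phi$-profile to which player $x$ strictly prefers no other $\phi$-profile. We prove that, added to the calculus of \cite{CSW22}, it yields all laws of finite games (Theorem~\ref{thm:main}). If the set of players is finite, one also adds that profiles with the same actions satisfy the same formulas. So finiteness contributes no further principle about groups, and none about the interaction of preference with dependence. We also prove that, with at least two players, satisfiability in finite games is \EXP-complete (Theorem~\ref{thm:exp}). Here, as in \cite{CSW22}, preferences are preorders and the feasible profiles need not form a product.

There are two difficulties. A witness for a group modality cannot in general be chosen maximal for all members of the group at once. We choose witnesses lexicographically, by ranks defined inside the calculus, and let the order of priority among the players change along a path. The resulting finite graph must then be turned into a game in which \emph{intersections} of preorders and equivalence relations contain no unintended pairs. For this we use finite groups constructed by Auinger, Bitterlich and Otto \cite{ABO22}, together with an argument that recovers the direction of strict preferences.

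For the second problem we obtain a decision procedure for a fragment. With total preferences, (Max) no longer accounts for finiteness (Example~\ref{ex:total}). We add an operator for what a coalition can guarantee, which defines the core without nominals. We call a formula \emph{tame} if no universal modality involving the preferences of two or more players lies in the scope of a universal modality. Satisfiability of tame formulas in finite games with total preferences is in \EXP\ (Theorem~\ref{thm:tame}). For each fixed finite set of players, the same holds for finite cooperative games, with coalition atoms in place of dependence atoms (Theorem~\ref{thm:coop}). This decides whether a tame hypothesis implies that the core is non-empty, or that one solution concept is included in another (Corollary~\ref{cor:core}).

\subsubsection{The structure of the paper.}
Section~\ref{sec:logic} recalls LPFD and presents the calculus. Section~\ref{sec:complete} proves completeness and the complexity bound. Section~\ref{sec:total} treats total preferences, and Section~\ref{sec:coop} treats cooperative games. Section~\ref{sec:related} compares the results with earlier work.

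\subsubsection{Notations.}
Graphs are directed and may have parallel edges. A \emph{walk} may traverse edges in either direction, a \emph{directed walk} traverses them forwards only, and a \emph{path} is a walk without repeated nodes. Connectedness refers to walks. Sets of players in formulas are written out in full. For a set $X$ of players, $-X$ is its complement.

\section{LPFD and Finite Games}\label{sec:logic}

\subsection{Syntax and Semantics}

Let $\V$ be a non-empty, finite or countably infinite set of players. There are countably many predicates of each arity. Formulas are given by
\[
\phi::=P\vec x\mid D_Xy\mid\neg\phi\mid\phi\wedge\phi\mid\bx{X,Y,Z}\phi,
\]
where $\vec x$ is a string of players, $y\in\V$, and $X,Y,Z\sub\V$ are finite.

\begin{definition}[\cite{CSW22}]
A \emph{dependence model} consists of a set $O$ of actions, an interpretation of the predicates over $O$, and a non-empty set $A\sub O^{\V}$ of profiles. A \emph{PD-model}, or \emph{game}, has in addition a preorder $\preceq_x$ on $A$ for each player $x$, with strict part $\prec_x$. It is \emph{finite} if $A$ is finite. It is \emph{Noetherian} if no player $x$ has an infinite chain $a_0\prec_xa_1\prec_x\cdots$.
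\end{definition}

We write $a=_Xb$ if $a(x)=b(x)$ for all $x\in X$, and read $a\preceq_Xb$ and $a\prec_Xb$ in the same way. Apart from the Boolean clauses, truth is defined by:
\begin{center}
\begin{tabular}{lcl}
$a\models P\vec x$ &\ iff\ \ & $a(\vec x)$ belongs to the interpretation of $P$;\\
$a\models D_Xy$ &\ iff\ \ & $b(y)=a(y)$ for all $b\in A$ with $a=_Xb$;\\
$a\models\bx{X,Y,Z}\phi$ &\ iff\ \ & $b\models\phi$ for all $b\in A$ with $a=_Xb$, $a\preceq_Yb$ and $a\prec_Zb$.
\end{tabular}
\end{center}
The dual of the box $\bx{X,Y,Z}$ is the diamond $\dm{X,Y,Z}$. We abbreviate
\[
\DD_X=\bx{X,\ve,\ve},\quad \EE_X=\dm{X,\ve,\ve},\quad \All=\DD_\ve,\quad\Ex=\EE_\ve,\quad\Box_x=\bx{\ve,\{x\},\{x\}},
\]
and $D_XS=\bigwedge_{y\in S}D_Xy$. For finite $\V$, Nash equilibrium and weak and strong Pareto optimality for a group $X$ are expressed as follows \cite{CSW22}:
\begin{gather*}
\mathsf{Na}\,X=\bigwedge_{x\in X}\bx{-\{x\},\{x\},\{x\}}\bot,\qquad
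\mathsf{wPa}\,X=\bx{-X,X,X}\bot,\\
\mathsf{sPa}\,X=\bigwedge_{x\in X}\bx{-X,X,\{x\}}\bot.
\end{gather*}

\subsection{Hilbert-style Calculus $\Cf$}

The calculus $\mathsf C$ of \cite{CSW22} consists of propositional logic, the axiom K and necessitation for every box, and the following schemes.
\begin{description}
\item[(Ord a)] $\bx{X,Y,\ve}\phi\to\phi$.
\item[(Ord b)] $\dm{X,Y,Z}\dm{X',Y',Z'}\phi\to\dm{X\cap X',Y\cap Y',T}\phi$,\\ where $T=(Z\cap Y')\cup(Z\cap Z')\cup(Y\cap Z')$.
\item[(Ord c)] $\bx{X,Y,Z}\phi\to\bx{X',Y',Z'}\phi$, if $X\sub X'$, $Y\sub Y'$ and $Z\sub Z'$.
\item[(Ord d)] $\dm{X,Y,Z}\phi\to\dm{X,Y\cup Z,Z}\phi$.
\item[(Ord e)] $\phi\wedge\dm{X,Y,Z}\psi\to$\\ $\dm{X,Y,Z}(\psi\wedge\dm{X,Y,\ve}\phi)\vee\bigvee_{y\in Y}\dm{X,Y,Z\cup\{y\}}\psi$.
\item[(Dep a)] $D_XX$.
\item[(Dep b)] $\phi\to\DD_X\phi$, if $\phi$ is an \emph{$X$-atom}, that is, $P\vec x$ with all of $\vec x$ in $X$, or $D_Sy$ with $S\sub X$.
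\item[(Dep c)] $D_XS\wedge D_ST\to D_XT$.
\item[(Dep d)] $D_XS\wedge\bx{S,Y,Z}\phi\to\bx{X,Y,Z}\phi$.
\end{description}

\begin{definition}
The calculus $\Cf$ extends $\mathsf C$ by
\begin{description}
\item[(Max)] $\Ex\phi\to\Ex(\phi\wedge\Box_x\neg\phi)$, for every $x\in\V$;
\item[(Id)] $\phi\to\DD_\V\phi$, in case $\V$ is finite.
\end{description}
\end{definition}

\begin{proposition}[Soundness]\label{prop:sound}
Every theorem of $\Cf$ is valid in all Noetherian games.
\end{proposition}
\begin{proof}
The axioms of $\mathsf C$ are valid in every game, and its rules preserve validity in a game \cite{CSW22}. In a Noetherian game every non-empty set has a $\prec_x$-maximal element, which gives (Max). The relation $=_\V$ is the identity, which gives (Id).\qed
\end{proof}

From now on, provability and consistency refer to $\Cf$. By (Ord c,d), the formulas $\bx{X,Y,Z}\phi$ and $\bx{X,Y\cup Z,Z}\phi$ are provably equivalent. We therefore assume that $Z\sub Y$ in all modalities of the formulas under study.

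\begin{lemma}\label{lem:basic}
\begin{enumerate}[(1)]
\item If $X\sub X'$ and $Z\sub Y\sub Y'$, then
\[\vdash\bx{X,Y,Z}\psi\to\bx{X',Y',Z'}\bx{X,Y,Z\setminus Z'}\psi.\]
\item If $\phi$ is consistent, so is $\phi\wedge\Box_x\neg\phi$.
\item If $\V$ is finite, then $\vdash\bx{\V,\{z\},\{z\}}\bot$ for every player $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By (Ord b), $\dm{X',Y',Z'}\dm{X,Y,Z\setminus Z'}\neg\psi$ implies $\dm{X,Y,T}\neg\psi$ for a set $T\supseteq(Z'\cap Y)\cup(Z\setminus Z')\supseteq Z$. Apply (Ord c) and contrapose.

(2) If $\phi\wedge\Box_x\neg\phi$ is refutable, then necessitation and (Max) give $\vdash\All\neg\phi$. So $\vdash\neg\phi$ by (Ord a).

(3) Let $\chi=\dm{\V,\{z\},\{z\}}\top$. By (Id) and (Ord c), $\chi$ implies $\dm{\V,\{z\},\{z\}}\chi$, and hence $\neg\Box_z\neg\chi$. By (2), $\chi$ is inconsistent.\qed
\end{proof}

\section{Completeness and Complexity over Finite Games}\label{sec:complete}

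We pass from a consistent formula to a finite graph, called an admissible tableau, and from there to a finite game. Throughout this section, $\Phi$ is a finite set of formulas closed under subformulas, and $N\sub\V$ is a finite set containing all players that occur in $\Phi$.

\subsection{Tableaux}

A box $\bx{X,Y,Z}\psi$ requires $\psi$ only after every member of $Z$ has gained. Different members may gain at different steps, so a state records who still has to gain.

\begin{definition}
A \emph{state} is a pair $s=(t,\rho)$. Here $t\sub\Phi$ respects the truth tables for the negations and conjunctions in $\Phi$. The map $\rho$ assigns to every box $\beta=\bx{X,Y,Z}\psi$ in $t$ a set $\rho(\beta)\sub Z$, and $\psi\in t$ whenever $\rho(\beta)=\ve$.

A \emph{transition} $e$ from $(t,\rho)$ to $(t',\rho')$ carries sets $X_e\sub N$ and $Z_e\sub Y_e\sub N$, subject to the following conditions.
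\begin{description}
\item[(T1)] $X_e\neq\V$. The sets $t$ and $t'$ contain the same $X_e$-atoms. If $D_Sy\in t$ and $S\sub X_e$, then $y\in X_e$.
\item[(T2)] If $\beta=\bx{X,Y,Z}\psi\in t$, $X\sub X_e$ and $Y\sub Y_e$, then $\beta\in t'$ and $\rho'(\beta)=\rho(\beta)\setminus Z_e$.
\item[(T3)] If $\beta=\bx{X,Y,Z}\psi\in t'$, $X\sub X_e$ and $Y\sub Y_e\setminus Z_e$, then $\beta\in t$.
\end{description}
\end{definition}

Along $e$, the players in $X_e$ keep their actions, those in $Z_e$ gain, and those in $Y_e\setminus Z_e$ are indifferent. We call $e$ \emph{$y$-strict} if $y\in Z_e$.

\begin{definition}
A state $(t,\rho)$ has two kinds of \emph{demands}.
\begin{itemize}
\item Each $\bx{X,Y,Z}\psi\in\Phi\setminus t$ is a demand, unless $Z=\ve$ and $\psi\notin t$. A transition $e$ to $(t',\rho')$ \emph{meets} it if $X\sub X_e$, $Y\sub Y_e$, $Z\sub Z_e$ and $\psi\notin t'$.
\item Each $D_Xy\in\Phi\setminus t$ is a demand. A transition $e$ \emph{meets} it if $X\sub X_e$ and $y\notin X_e$.
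\end{itemize}
A \emph{tableau} is a finite graph whose nodes are labelled by states, and whose edges are labelled by transitions between these states, such that every demand at a node is met by an edge leaving it. We write $t(n)$ for the set of formulas at node $n$. The tableau is \emph{admissible} if, for every player $y$, no closed directed walk with $y\in Y_e$ on all its edges contains a $y$-strict edge.
\end{definition}

\subsection{From Consistent Formulas to Admissible Tableaux}

For maximal consistent sets (MCSs) $\Gamma,\Delta$, write $\Gamma\,R(X,Y,Z)\,\Delta$ if $\bx{X,Y,Z}\phi\in\Gamma$ always implies $\phi\in\Delta$. For a state $s=(t,\rho)$, let $\chi_s$ be the conjunction of the members of $t$, the negations of the members of $\Phi\setminus t$, and the formulas $\bx{X,Y,\rho(\beta)}\psi$ for $\beta=\bx{X,Y,Z}\psi\in t$. Let $\mathcal S$ be the finite set of states $s$ for which $\chi_s$ is consistent.

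The choice of $\Delta$ in the next proof follows the treatment of saturated formulas in \cite{CSW22}.

\begin{lemma}\label{lem:step}
Let $\Gamma$ be an MCS containing $\chi_s$. Every demand of $s$ is met by a transition $e$ to a state $s'$ such that some MCS $\Delta$ satisfies $\chi_{s'}\in\Delta$ and $\Gamma\,R(X_e,Y_e,Z_e)\,\Delta$.
\end{lemma}
\begin{proof}
Let $s=(t,\rho)$, and let the demand be $D_Xy$ or $\bx{X,Y,Z}\psi$. Put $X_e=\{z\in N:D_Xz\in\Gamma\}$. By (Dep a,c), this set contains $X$ and satisfies the last clause of (T1). We first find $Y_e$, $Z_e$ and $\Delta$ with
\begin{equation}\label{eq:both}
\Gamma\,R(X_e,Y_e,Z_e)\,\Delta\qquad\text{and}\qquad\Delta\,R(X_e,Y_e\setminus Z_e,\ve)\,\Gamma.
\end{equation}

For the demand $D_Xy$, take $Y_e=Z_e=\ve$ and $\Delta=\Gamma$. Then \eqref{eq:both} holds by (Ord a). Also $y\notin X_e$, so $X_e\ne\V$.

For the demand $\bx{X,Y,Z}\psi$, axiom (Dep d) gives $\dm{X_e,Y,Z}\neg\psi\in\Gamma$. Put $Y_e=Y$. Let $Z_e$ be maximal such that $Z\sub Z_e\sub Y$ and $\dm{X_e,Y,Z_e}\neg\psi\in\Gamma$, and put $J=Y\setminus Z_e$. By (Ord c,d) and maximality, $\Gamma$ contains $\dm{X_e,J,Z_e}\neg\psi$, but contains no $\dm{X_e,J,Z_e\cup\{y\}}\neg\psi$ with $y\in J$. Hence (Ord e,d) give
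\[
\dm{X_e,Y,Z_e}(\neg\psi\wedge\dm{X_e,J,\ve}\gamma)\in\Gamma\qquad\text{for every }\gamma\in\Gamma.
\]
As $\Gamma$ is closed under conjunction, the set
\[
\{\phi:\bx{X_e,Y,Z_e}\phi\in\Gamma\}\cup\{\neg\psi\}\cup\{\dm{X_e,J,\ve}\gamma:\gamma\in\Gamma\}
\]
is consistent. Any MCS $\Delta$ extending it satisfies \eqref{eq:both}. Suppose that $X_e=\V$. Then (Id) gives $\Delta=\Gamma$, so $\psi\notin t$. By the definition of a demand $Z\neq\ve$, which contradicts Lemma~\ref{lem:basic}(3). So again $X_e\neq\V$.

In both cases put $t'=\Delta\cap\Phi$. Then \eqref{eq:both} and (Dep b) give the remaining clause of (T1). Condition (T3) follows from the second half of \eqref{eq:both} and Lemma~\ref{lem:basic}(1). Now let $\beta=\bx{X',Y',Z'}\xi\in t$ with $X'\sub X_e$ and $Y'\sub Y_e$. Since $\chi_s\in\Gamma$, Lemma~\ref{lem:basic}(1) gives $\bx{X',Y',\rho(\beta)\setminus Z_e}\xi\in\Delta$. So $\beta\in t'$ by (Ord c), and we put $\rho'(\beta)=\rho(\beta)\setminus Z_e$. For every other box $\beta=\bx{X',Y',Z'}\xi\in t'$ put $\rho'(\beta)=Z'$. By (Ord a), $s'=(t',\rho')$ is a state. By construction (T2) holds, $\chi_{s'}\in\Delta$, and $e$ meets the demand.\qed
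\end{proof}

Next we use (Max) to select, for each state and each order of priority among the players, a formula describing lexicographically best realizations of that state. A \emph{list} is a repetition-free sequence of members of $N$.

\begin{lemma}\label{lem:rank}
For every list $\sigma$ and every $s\in\mathcal S$ there are a consistent formula $\theta^\sigma_s$ and a vector $\rk^\sigma(s)\in\mathbb N^{|\sigma|}$ with the following properties.
\begin{enumerate}[(1)]
\item $\theta^\sigma_s$ provably implies $\chi_s$, and $\theta^\tau_s$ for every prefix $\tau$ of $\sigma$.
\item Let $\Gamma,\Delta$ be MCSs with $\theta^\sigma_s\in\Gamma$, $\chi_{s'}\in\Delta$ and $\Gamma\,R(X,Y,Z)\,\Delta$, where $Y$ contains all players of $\sigma$. Then $\rk^\sigma(s')\le\rk^\sigma(s)$ lexicographically. If equality holds, then $\theta^\sigma_{s'}\in\Delta$ and no player of $\sigma$ is in $Z$.
\end{enumerate}
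\end{lemma}
\begin{proof}
We use induction on the list. For the empty list take $\chi_s$ and the empty vector.

To pass from $\sigma$ to $\sigma x$, we remove the states in rounds, starting with $U_0=\mathcal S$. If $U_j\ne\ve$, then $\eta_j=\bigvee_{s\in U_j}\theta^\sigma_s$ is consistent. By Lemma~\ref{lem:basic}(2), $\theta^\sigma_s\wedge\Box_x\neg\eta_j$ is consistent for at least one $s\in U_j$. For every such $s$ put
\[
\theta^{\sigma x}_s=\theta^\sigma_s\wedge\Box_x\neg\eta_j,\qquad\rk^{\sigma x}(s)=(\rk^\sigma(s),j),
\]
and let $U_{j+1}$ consist of the other members of $U_j$. Every state is eventually removed, and (1) holds.

Assume the hypotheses of (2) for $\sigma x$, and let $s$ be removed in round $j$. The induction hypothesis applies. If $\rk^\sigma(s')<\rk^\sigma(s)$, we are done. Otherwise these vectors are equal, $\theta^\sigma_{s'}\in\Delta$, and no player of $\sigma$ is in $Z$. If $s'\notin U_j$, then $s'$ was removed earlier, and $\rk^{\sigma x}(s')<\rk^{\sigma x}(s)$. If $s'\in U_j$, then $\eta_j\in\Delta$. Since $\Box_x\neg\eta_j\in\Gamma$, we must have $x\notin Z$. Lemma~\ref{lem:basic}(1) now gives $\Box_x\neg\eta_j\in\Delta$. So $s'$ is also removed in round $j$, and $\theta^{\sigma x}_{s'}\in\Delta$.\qed
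\end{proof}

The order of priority is updated like a latest appearance record \cite{GH82}.

\begin{proposition}\label{prop:tableau}
Every consistent $\alpha\in\Phi$ belongs to $t(n)$ for a node $n$ of some admissible tableau.
\end{proposition}
\begin{proof}
The nodes are the pairs $(s,\sigma)$ where $s\in\mathcal S$ and $\sigma$ lists all of $N$. Such a node is labelled by $s$. For each node fix an MCS containing $\theta^\sigma_s$. For each demand of $s$, apply Lemma~\ref{lem:step} to this MCS and obtain a transition $e$ to some $s'\in\mathcal S$. Add an edge labelled $e$ from $(s,\sigma)$ to $(s',\sigma')$. Here $\sigma'$ lists first the members of $Y_e$ and then the other players, both in the order given by $\sigma$. This defines a tableau.

Let $\Gamma$ be an MCS containing $\alpha$. The state with $t=\Gamma\cap\Phi$ and $\rho(\bx{X,Y,Z}\psi)=Z$ lies in $\mathcal S$, so $\alpha$ occurs at a node.

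Consider a non-empty closed directed walk, and let $M$ be the intersection of the sets $Y_e$ along it. Along the walk no player overtakes a member of $M$. Every player outside $M$ is at some step placed behind all of $M$. Going once around the walk from any of its nodes, we see that the list at that node begins with the members of $M$. They appear in an order $\tau$ which is the same at all nodes of the walk. By Lemma~\ref{lem:rank}, $\rk^\tau$ does not increase along any edge of the walk. The walk is closed, so $\rk^\tau$ is constant on it. By the equality case, no edge of the walk is $y$-strict for any $y\in M$.\qed
\end{proof}

\subsection{From Admissible Tableaux to Finite Games}

We use the following part of the main lemma of Auinger, Bitterlich and Otto. In a group generated by the edges of a graph, the \emph{value} of a walk is the product of its edges, where an edge traversed backwards contributes its inverse.

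\begin{lemma}[\cite{ABO22}]\label{lem:abo}
For every finite connected graph with edge set $E$ there is a finite $E$-generated group $G$ with the following properties. For every $g\in G$ there is a least set $C(g)\sub E$ such that $g$ is a product of members of $C(g)$ and their inverses. If a walk from $m$ to $m'$ has value $g$, then some (possibly empty) walk from $m$ to $m'$ has value $g$ and uses only edges in $C(g)$.
\end{lemma}

\begin{proposition}\label{prop:real}
Let $n_0$ be a node of an admissible tableau. There are a finite game and a map $f$ from its profiles to the nodes, with $n_0$ in its range, such that:
\begin{enumerate}[(1)]
\item for every edge $e$ from $f(a)$ to a node $n$ there is $b=_{X_e}a$ with $f(b)=n$;
\item if $X\sub N$ and $a=_Xb$, then $f(a)$ and $f(b)$ are joined by a walk with $X\sub X_e$ on all its edges;
\item for all $\phi\in\Phi$, $a\models\phi$ if and only if $\phi\in t(f(a))$.
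\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{Adding levels.} Consider triples $(n,h,\varepsilon)$ where $n$ is a node, $h\in\mathbb N^N$ and $\varepsilon\in\{0,1\}$. Each edge $e$ from $n$ to $n'$ gives an edge, with the same label, from $(n,h,\varepsilon)$ to $(n',h',1-\varepsilon)$, where
\[
h'_y=h_y+1\ \text{ if }y\in Z_e,\qquad h'_y=h_y\ \text{ if }y\in Y_e\setminus Z_e,\qquad h'_y=0\ \text{ if }y\notin Y_e.
\]
Let $\mathcal G$ be the part reachable from $m_0=(n_0,\vec0,0)$ by directed walks. In $\mathcal G$, the number $h_y$ counts the $y$-strict edges on some directed walk of the tableau that has $y\in Y_e$ throughout. By admissibility, such a walk repeats no $y$-strict edge. So $\mathcal G$ is finite. It is also connected and has no loops.

A \emph{$y$-walk} is a walk that has $y\in Y_e$ on all its edges and traverses $y$-strict edges only forwards. Along a $y$-walk in $\mathcal G$, the level $h_y$ rises by one at each $y$-strict edge and is otherwise constant.

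\smallskip\noindent\textbf{The covering.} Take the group $G$ of Lemma~\ref{lem:abo} for $\mathcal G$. For each edge $e$ of $\mathcal G$ from $m$ to $m'$ and each $g\in G$, draw an edge from $(m,g)$ to $(m',ge)$. Let $W$ be the connected component of $(m_0,1)$. It inherits labels and levels through its projection to $\mathcal G$, and $f$ is its projection to the tableau. A walk of value $g'$ from $m$ to $m'$ lifts to a walk from $(m,g)$ to $(m',gg')$. Walks with the same endpoints in $W$ project to walks with the same value $g'$, and each of these uses all edges in $C(g')$. So Lemma~\ref{lem:abo} gives:
\begin{itemize}
\item[$(*)$] Given finitely many walks in $W$ from $u$ to $v$, there is a walk from $u$ to $v$ whose projection to $\mathcal G$ uses only edges that occur in all their projections.
\end{itemize}
For the empty family of walks, $(*)$ holds because $W$ is connected.

For $x,y\in N$, put $u\sim_xv$ if $u$ and $v$ are joined by a walk with $x\in X_e$ throughout. Put $u\le_yv$ if there is a $y$-walk from $u$ to $v$. These are equivalence relations and preorders, respectively. By $(*)$,
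\begin{equation}\label{eq:sim}
u\sim_Xv\quad\text{iff}\quad u\text{ and }v\text{ are joined by a walk with }X\sub X_e\text{ throughout}.
\end{equation}
A $y$-walk without $y$-strict edges can be reversed. Hence the strict part of $\le_y$ satisfies
\begin{equation}\label{eq:strict}
u<_yv\quad\text{iff}\quad u\le_yv\text{ and }h_y(u)<h_y(v).
\end{equation}
In particular, an edge $e$ from $u$ to $v$ gives $u\sim_{X_e}v$, $u\le_{Y_e}v$ and $u<_{Z_e}v$.

\smallskip\noindent\textbf{The game.} To $u\in W$ associate the profile $u^*$ in which each $x\in N$ plays the pair consisting of $x$ and the $\sim_x$-class of $u$. Players outside $N$, if any, play $u$ itself. The map $u\mapsto u^*$ is injective. This is clear if $N\neq\V$. If $N=\V$, it follows from \eqref{eq:sim}, since no edge has $X_e=\V$. We identify $u$ with $u^*$, so that $=_x$ is $\sim_x$ for $x\in N$. The preference of $y\in N$ is $\le_y$, and all other players are indifferent between all profiles. A predicate $P$ holds of exactly the tuples $u^*(\vec x)$ with $P\vec x\in t(f(u))$. Now (1) holds because edges lift, and (2) follows from \eqref{eq:sim}.

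\smallskip\noindent\textbf{Claim.} \emph{Suppose that $u\sim_Xv$, $u\le_Yv$ and $u<_Zv$, where $Z\sub Y$. Then there is a path $q$ in $\mathcal G$, from the projection of $u$ to that of $v$, which has $X\sub X_e$ throughout, is a $y$-walk for every $y\in Y$, and contains a $z$-strict edge for every $z\in Z$.}

Choose a witnessing walk for each relation $u\sim_xv$ with $x\in X$, and for each relation $u\le_yv$ with $y\in Y$. Let $p_y$ be the projection of the walk chosen for $u\le_yv$. Apply $(*)$, project the resulting walk, and shorten it to a path $q$. All edges of $q$ satisfy $X\sub X_e$ and $Y\sub Y_e$.

Let $y\in Y$, and let $e$ be a $y$-strict edge of $q$, whose source has level $h_y=c$. The edge $e$ occurs in $p_y$. As $h_y$ never decreases along $p_y$, we have $h_y(u)\le c$, and $e$ is the only edge of $p_y$ between a node of level at most $c$ and a node of level above $c$. The path $q$ starts at level at most $c$ and uses only edges of $p_y$. So it stays at such levels until it uses $e$, and therefore traverses $e$ forwards. Thus $q$ is a $y$-walk. For $z\in Z$ we have $h_z(u)<h_z(v)$ by \eqref{eq:strict}, so $q$ contains a $z$-strict edge. This proves the claim.

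\smallskip\noindent\textbf{Truth.} We prove (3) by induction on $\phi$, writing $t(u)$ for $t(f(u))$. The Boolean cases are immediate.

If $P\vec x\in t(u)$, then $u\models P\vec x$ by definition. Conversely, suppose that $u^*(\vec x)=v^*(\vec y)$ and $P\vec y\in t(v)$. Then $\vec x=\vec y$, and $u\sim_xv$ for all $x$ in $\vec x$. So $P\vec x\in t(u)$ by \eqref{eq:sim} and (T1).

Let $D_Xy\in t(u)$ and $u\sim_Xv$, and take a walk as in \eqref{eq:sim}. By (T1), $D_Xy$ occurs at all its nodes, and hence $y\in X_e$ on all its edges. So $u\sim_yv$. Now let $D_Xy\notin t(u)$. Some edge $e$ from $u$ to a node $v$ has $X\sub X_e$ and $y\notin X_e$. If $u\sim_yv$, apply $(*)$ to $e$ and to a walk witnessing this. Their projections have no edge in common, so $u=v$. This is impossible, since $\mathcal G$ has no loops. Hence $u\not\models D_Xy$.

Let $\beta=\bx{X,Y,Z}\psi$. If $\beta\notin t(u)$, then $\beta$ is refuted by $u$ itself or by the target of an edge meeting the demand. Suppose $\beta\in t(u)$, and let $v$ and $q$ be as in the claim. A forward step of $q$ along $e$ preserves $\beta$ and removes $Z_e$ from $\rho(\beta)$, by (T2). A backward step has $Y\sub Y_e\setminus Z_e$. It preserves $\beta$ by (T3), and it leaves $\rho(\beta)$ unchanged by (T2), since $\rho(\beta)\sub Y$. Every $z\in Z$ belongs to $Z_e$ at some forward step. So $\rho(\beta)=\ve$ at the end of $q$, whence $\psi\in t(v)$ and $v\models\psi$.\qed
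\end{proof}

\begin{theorem}\label{thm:main}
For every LPFD formula $\alpha$, the following are equivalent:
\begin{enumerate}[(1)]
\item $\alpha$ is satisfiable in a finite game;
\item $\alpha$ is satisfiable in a Noetherian game;
\item $\alpha$ is $\Cf$-consistent;
\item $\alpha$ occurs at a node of an admissible tableau, where $\Phi$ and $N$ consist of the subformulas and the players of $\alpha$.
\end{enumerate}
In particular, the theorems of $\Cf$ are exactly the formulas valid in all finite games.
\end{theorem}
\begin{proof}
Finite games are Noetherian, so (1) implies (2). The other three implications in the cycle are Propositions~\ref{prop:sound}, \ref{prop:tableau} and~\ref{prop:real}.\qed
\end{proof}

For example, for finite $\V$ the formula $\EE_{-X}\,\mathsf{sPa}\,X$ is provable for every group $X$, although (Max) speaks of one player at a time.

\subsection{Complexity}

\begin{theorem}\label{thm:exp}
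Satisfiability of LPFD formulas in finite games is in \EXP. It is \EXP-complete if $|\V|\ge2$.
\end{theorem}
\begin{proof}
Given $\alpha$, consider the following game between Builder and Spoiler. Builder chooses a state containing $\alpha$. In each round Spoiler chooses a demand of the current state, Builder chooses a transition meeting it, and play moves to its target. Whoever cannot move loses. Builder wins an infinite play if, for each $y\in N$ such that infinitely many transitions are $y$-strict, infinitely many transitions have $y\notin Y_e$.

This is a Streett game with $k=|N|$ pairs, on an arena whose size $m$ is exponential in $|\alpha|$. Such a game can be solved in time $m^{O(k+1)}k!$, and if Builder wins, she wins with finite memory \cite{PP06}. An admissible tableau containing $\alpha$ gives her a winning strategy. Indeed, a lost infinite play within it would repeat a $y$-strict edge on a segment with $y\in Y_e$ throughout. Conversely, the pairs of a state and a memory content that are reachable under a finite-memory winning strategy form a tableau. It is admissible, since Spoiler could repeat an offending closed walk forever. The upper bound now follows from Theorem~\ref{thm:main}.

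For the lower bound we use the modal logic K with the universal modality $[u]$. It is \EXP-complete and has the finite model property \cite{BRV01,H96}. Fix players $x\ne y$. Let ${}^\circ$ commute with the Boolean connectives, and put
\begin{gather*}
p^\circ=P_pxy,\qquad([u]\phi)^\circ=\All(Qxy\to\phi^\circ),\\
(\Diamond\phi)^\circ=\EE_{\{x\}}\bigl(Rxy\wedge\EE_{\{y\}}(Qxy\wedge\phi^\circ)\bigr).
\end{gather*}
Given a finite Kripke model of $\phi$, let $x$ and $y$ choose worlds freely, and keep the other actions constant. Interpret $Q$ as equality, $R$ as accessibility, and $P_pxy$ as saying that $p$ holds at the choice of $x$. Then $Qxy\wedge\phi^\circ$ is satisfied, whatever the preferences are. Conversely, in any game satisfying this formula, the profiles satisfying $Qxy$ form a Kripke model of $\phi$, with the accessibility relation described by $(\Diamond\phi)^\circ$.\qed
\end{proof}

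\section{Finite Games with Total Preferences}\label{sec:total}

From now on $\V$ is finite. A \emph{utility game} is a finite game in which all preferences are total. They can then be represented by functions $u_x:A\to\mathbb Z$. For total preferences, the equivalence of (1) and (2) in Theorem~\ref{thm:main} fails.

\begin{example}\label{ex:total}
Let $\V=\{x,y\}$, write $P$ for $Pxy$, and consider
\[
\All\bigl(P\to\EE_{\{x\}}\neg P\wedge\bx{\{x\},\{x\},\ve}P\bigr)\wedge\All\bigl(\neg P\to\EE_{\{y\}}P\wedge\bx{\{y\},\{x\},\ve}\neg P\bigr).
\]
If $\preceq_x$ is total, this implies that every profile has one strictly below it. So it holds in no utility game. It does hold in a Noetherian game with total preferences. Take the profiles $(\lfloor n/2\rfloor,\lceil n/2\rceil)$ for $n\in\mathbb N$, give the $n$th profile utility $-n$ for both players, and let $P$ be equality.
\end{example}

\subsection{Guarantees and Tame Formulas}

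To speak about the core, we need to say that a deviation is profitable whatever the other players do.

\begin{definition}
For $C\sub\V$, call $b$ an \emph{$(X,Y,Z,C)$-deviation} from $a$ if $a=_Xb$ and every $c=_Cb$ satisfies $a\preceq_Yc$ and $a\prec_Zc$. The box $\bx{X,Y,Z}^C\phi$ holds at $a$ if all such deviations satisfy $\phi$. Its dual is $\dm{X,Y,Z}^C\phi$. As before, $Z\sub Y$. A \emph{group box} is a box with $|Y|\ge2$.

A formula of this extended language is \emph{tame} if, in its negation normal form, no group box lies in the scope of another box.
\end{definition}

For $C=\V$ we recover the operators of LPFD. Tameness places no restriction on the position of diamonds, of dependence atoms, or of boxes with $|Y|\le1$. The formulas $\mathsf{Na}\,X$, $\mathsf{wPa}\,X$ and $\mathsf{sPa}\,X$ are conjunctions of boxes applied to $\bot$. So are the formula $\bigwedge_{C\ne\ve}\mathsf{wPa}\,C$ for strong equilibrium and the formula $\bigwedge_{C\neq\ve}\bx{\ve,C,C}^C\bot$ for the $\alpha$-core. For each such formula $\Theta$, both $\Ex\Theta$ and $\neg\Ex\Theta$ are tame.

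\subsection{Register Systems}

We reduce tame formulas to a problem about numbers attached to $=_X$-classes.

\begin{definition}
Let $\Reg$ be a finite set of \emph{registers}, each $r$ with a \emph{scope} $S_r\sub\V$. \emph{Register formulas} are built from atoms $P\vec x$, $D_Xy$ and $r\le q$, for $r,q\in\Reg$, by Boolean connectives and the operators $\DD_X$. A \emph{rule} is a triple $(\phi,X,\kappa)$. Here $\phi$ is a register formula, $X\sub\V$, and $\kappa$ is a Boolean combination of register formulas and comparisons $r\le q^+$ and $r<q^+$. A \emph{register system} consists of $\Reg$, a register formula $\gamma$, and finitely many rules.

A \emph{solution} is a finite dependence model with functions $r:A\to\mathbb Z$, for $r\in\Reg$, such that:
\begin{itemize}
\item each $r$ is constant on $=_{S_r}$-classes, and $\gamma$ holds at some profile;
\item for every rule $(\phi,X,\kappa)$ and every $a\models\phi$, some $b=_Xa$ satisfies $\kappa(a,b)$.
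\end{itemize}
An atom $r\le q$ holds at $a$ if $r(a)\le q(a)$. In $\kappa(a,b)$, register formulas are evaluated at $b$, while $r\le q^+$ and $r<q^+$ compare $r(a)$ with $q(b)$.
\end{definition}

\begin{proposition}\label{prop:reg}
Whether a register system has a solution is decidable in \EXP, with $\V$ as part of the input.
\end{proposition}
\begin{proof}
Add two registers $\mathsf{lo}$ and $\mathsf{hi}$ of scope $\ve$. In a solution they will denote the least and the greatest of all register values. Let $\ell=|\Reg|$ and $N=\V$. Let $\Phi$ consist of the subformulas of the register formulas in the system. In $\Phi$ we regard each comparison $r\le q$ as a fresh predicate atom whose arguments are all the players.

An \emph{ordered state} is a state together with a total preorder $\sqsubseteq$ on $\Reg$ in which $\mathsf{lo}$ is least and $\mathsf{hi}$ is greatest, such that an atom $r\le q$ of $\Phi$ lies in $t$ iff $r\sqsubseteq q$. An \emph{ordered transition} is a transition $e$ with $Y_e=Z_e=\ve$, together with a total preorder $\sqsubseteq_e$ on $\Reg\cup\{r^+:r\in\Reg\}$. This preorder must restrict to the orders of the source and the target on the two copies of $\Reg$, and make $r$ and $r^+$ equivalent whenever $S_r\sub X_e$.

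An ordered state determines the truth value of $\kappa(a,a)$, and an ordered transition that of $\kappa(a,b)$. A rule $(\phi,X,\kappa)$ counts as an additional demand of an ordered state if $\phi\in t$ and $\kappa(a,a)$ is false. It is met by the ordered transitions $e$ with $X\sub X_e$ that make $\kappa$ true.

Along a sequence of ordered transitions $e_0,e_1,\ldots$, an \emph{ascending thread} is a sequence of registers $r_i,r_{i+1},\ldots$, starting at any position $i$, with $r_j\sqsubseteq_{e_j}r_{j+1}^+$ at each step. A step is \emph{strict} if this comparison is strict. \emph{Descending threads} are defined with the reverse comparisons. Builder and Spoiler play as in Theorem~\ref{thm:exp}, with ordered states and transitions, from an ordered state containing $\gamma$ chosen by Builder. She wins an infinite play if no thread has infinitely many strict steps.

The infinite plays she loses are recognized by a nondeterministic B\"uchi automaton with $O(\ell)$ states, which guesses a thread. There is an equivalent deterministic parity automaton with $2^{O(\ell\log\ell)}$ states and $O(\ell)$ priorities \cite{P07}. Its product with the arena is a parity game of exponential size with $O(\ell)$ priorities. Hence the winner can be found in exponential time, and has a finite-memory winning strategy. It remains to show that Builder wins iff there is a solution.

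\smallskip\noindent\textbf{From a solution to a strategy.} Builder keeps a profile $a$ described by the current ordered state. Every demand has a witness $b\ne a$ in the solution. She moves to the ordered state of $b$, with $X_e=\{x:a(x)=b(x)\}$ and with the actual order of the register values at $a$ and $b$. This is an ordered transition. Only finitely many values occur, so every thread has finitely many strict steps.

\smallskip\noindent\textbf{From a strategy to a solution.} The reachable part of a finite-memory winning strategy is a finite graph $\mathcal H$, labelled by ordered states and transitions, in which all demands are met. No thread along a directed walk of $\mathcal H$ makes two strict steps from the same pair of a node and a register. Otherwise Spoiler could repeat the closed walk between them forever. So every thread has at most $K$ strict steps, where $K$ is the number of such pairs. Let $\up(n,r)$ and $\dn(n,r)$ be the largest numbers of strict steps of an ascending and of a descending thread that starts with register $r$ at node $n$.

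Put $B=2(\ell+1)$. Call $v:\Reg\to\mathbb Z$ \emph{spacious} at $n$ if it induces the order of $n$ and
\[
v(r')-v(r)\ \ge\ B^{\up(n,r)+\dn(n,r')}\qquad\text{whenever }v(r)<v(r').
\]
At the initial node, multiples of $B^{2K}$ give a spacious valuation. We claim that if $v$ is spacious at $n$ and $e$ leads from $n$ to $n'$, then there is $v'$ spacious at $n'$ such that $v$ and $v'$ together induce $\sqsubseteq_e$.

If $q^+$ is equivalent to some $r\in\Reg$, put $v'(q)=v(r)$. This applies to $\mathsf{lo}$ and $\mathsf{hi}$. So $\sqsubseteq_e$ places every other $q^+$ strictly inside a \emph{gap} between two consecutive values $v(r)<v(r')$. For a gap that receives such a register we have $\up(n,r)\ge1$, so its length $g$ is at least $B$. Give the $j$th new equivalence class in this gap the value $v(r)+j\lfloor g/(\ell+1)\rfloor$. There are at most $\ell$ such classes. They divide the gap into \emph{pieces} of length at least $\lfloor g/(\ell+1)\rfloor\ge g/B$. An undivided gap counts as one piece.

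Now let $v'(q)<v'(q')$. Choose $r$ with the greatest value $v(r)\le v'(q)$, and $r'$ with the least value $v(r')\ge v'(q')$. Prefixing a step along $e$ to a thread shows that
\[
\up(n,r)\ge\up(n',q)\qquad\text{and}\qquad\dn(n,r')\ge\dn(n',q').
\]
If $v(r)=v'(q)$ and $v(r')=v'(q')$, the required bound is inherited from $v$. Otherwise one of the two prefixed steps is strict, and so is the corresponding inequality. The interval from $v'(q)$ to $v'(q')$ contains a piece of every gap between $v(r)$ and $v(r')$. Therefore
\[
v'(q')-v'(q)\ge\frac{v(r')-v(r)}{B}\ge B^{\up(n,r)+\dn(n,r')-1}\ge B^{\up(n',q)+\dn(n',q')}.
\]
This proves the claim.

Starting from the initial node and its valuation, lift all edges in this way to pairs $(n,v)$. All values are integers between the constant values of $\mathsf{lo}$ and $\mathsf{hi}$. So we obtain a finite tableau, which is admissible because no edge is $y$-strict for any $y$. Apply Proposition~\ref{prop:real}, and put $r(a)=v(r)$ where $f(a)=(n,v)$. By part (2), $r$ is constant on $=_{S_r}$-classes. By part (3), the comparison atoms have their intended meaning and $\gamma$ is satisfied. By parts (1) and (3), all rules hold.\qed
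\end{proof}

\subsection{Deciding Tame Formulas}

\begin{lemma}\label{lem:transl}
From a tame formula $\alpha$ one can compute in polynomial time a register system $\mathfrak S_\alpha$, with registers $u_x$ of scope $\V$ and with formulas of modal depth at most two, that has the following property. For any finite dependence model and utility functions $u_x$ on it, $\alpha$ holds at some profile iff the other registers and the new predicates can be interpreted so as to give a solution of $\mathfrak S_\alpha$.
\end{lemma}
\begin{proof}
Put $\alpha$ in negation normal form, counting $\top$ and $\bot$ as literals. For each player $y$ and each superscript $C$ in $\alpha$, take a register $m_{y,C}$ of scope $C$. For each occurrence $\psi$ of a subformula, take a new atom $Q_\psi$ whose arguments are all the players. If $\psi=\bx{X,Y,Z}^C\phi$, take also a new atom $K_\psi$ whose arguments are the players in $X$, and registers $k_{\psi,y}$ of scope $X$ for $y\in Y$. Let $\gamma=Q_\alpha\wedge\All\delta$, where $\delta$ is the conjunction of the following formulas:
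\begin{enumerate}[(i)]
\item $m_{y,C}\le u_y\wedge\EE_C(u_y\le m_{y,C})$;
\item $Q_\psi\to\psi$ for literals $\psi$, and $Q_\psi\to Q_{\psi_1}\circ Q_{\psi_2}$ for $\psi=\psi_1\circ\psi_2$ with $\circ\in\{\wedge,\vee\}$;
\item for each $\psi=\bx{X,Y,Z}^C\phi$, the two formulas
\begin{gather*}
Q_\psi\to K_\psi\wedge\bigwedge_{y\in Y}k_{\psi,y}\le u_y,\\
K_\psi\wedge\bigwedge_{y\in Y}k_{\psi,y}\le m_{y,C}\wedge\bigwedge_{z\in Z}k_{\psi,z}<m_{z,C}\ \to\ Q_\phi.
\end{gather*}
\end{enumerate}
For each $\psi=\dm{X,Y,Z}^C\phi$ add the rule
\[
\Bigl(Q_\psi,\ X,\ Q_\phi\wedge\bigwedge_{y\in Y}u_y\le m_{y,C}^+\wedge\bigwedge_{z\in Z}u_z<m_{z,C}^+\Bigr).
\]

Condition (i) says that $m_{y,C}$ is the minimum of $u_y$ on the current $=_C$-class. Given this, $b$ is an $(X,Y,Z,C)$-deviation from $a$ iff $a=_Xb$, $u_y(a)\le m_{y,C}(b)$ for $y\in Y$, and $u_z(a)<m_{z,C}(b)$ for $z\in Z$. It follows by induction that in every solution $Q_\psi$ implies $\psi$. For a box, if $Q_\psi$ holds at $a$, then the first formula of (iii) makes the antecedent of the second true at every deviation from $a$.

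Conversely, let $a_0\models\alpha$. We define sets $Q_\psi$ of profiles satisfying $\psi$ from the top down, starting with $Q_\alpha=\{a_0\}$. A conjunct or disjunct of $\psi$ receives those members of $Q_\psi$ that satisfy it. The argument of a diamond $\psi$ receives one witness for each member of $Q_\psi$. The argument of a box receives all profiles satisfying it. With the $m_{y,C}$ taken as minima, (i), (ii) and the rules hold. Moreover, $|Q_\psi|\le1$ whenever $\psi$ is not in the scope of a box.

Let $\psi=\bx{X,Y,Z}^C\phi$, and let $K_\psi$ hold on the $=_X$-classes that meet $Q_\psi$. In each such class, some member $a$ of $Q_\psi$ minimizes all the $u_y$ with $y\in Y$ at once, among the members of $Q_\psi$ in that class. If $|Y|\le1$, this holds by finiteness. If $|Y|\ge2$, it holds because tameness gives $|Q_\psi|\le1$. Put $k_{\psi,y}=u_y(a)$ on that class, and $0$ on the classes that miss $Q_\psi$. The first formula of (iii) holds by the choice of $a$. The second holds because $a\models\psi$.\qed
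\end{proof}

\begin{theorem}\label{thm:tame}
Satisfiability of tame formulas in utility games is in \EXP, even when the finite set $\V$ is part of the input. It is \EXP-complete for each finite $\V$ with $|\V|\ge2$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:transl} and Proposition~\ref{prop:reg} give the upper bound. The formulas used for the lower bound in Theorem~\ref{thm:exp} are tame and do not depend on preferences.\qed
\end{proof}

\section{The Core in Finite Cooperative Games}\label{sec:coop}

\subsection{Cooperative Games}

The following is an equivalent description of the finite CPD-models of \cite{CSW22}. For a partition $\pi$ of $\V$, let $\pi(x)$ be the block containing $x$.

\begin{definition}
A \emph{finite cooperative game} has a finite set $S\sub\Sigma^\V$ of strategy profiles, a total preorder on $S$ for each player, and a non-empty set $S_\pi\sub S$ for each partition $\pi$. It is required that $S_{\{\V\}}=S$, and that $S_\pi\sub S_{\pi'}$ whenever $\pi$ refines $\pi'$.

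Its \emph{choice profiles} are the pairs $(\pi,s)$ with $s\in S_\pi$. They form a utility game. The action of $x$ at $(\pi,s)$ is the restriction of $s$ to $\pi(x)$, predicates are interpreted over these actions, and preferences depend on $s$ only. The game is \emph{real} if $D_X(-X)$ fails at all choice profiles with $\pi=\{X,-X\}$.
\end{definition}

In this section the atoms are $P\vec x$ and the \emph{coalition atoms} $p_X$, where $(\pi,s)\models p_X$ iff $X\in\pi$. They take the place of the dependence atoms. In real games, $p_X$ is the dependence statement $\bigwedge_{x\in X}D_{\{x\}}X\wedge\bigwedge_{y\notin X}\neg D_Xy$ of \cite{CSW22}. Put
\[
\mathsf{Core}_X=p_X\wedge\bigwedge_{\ve\ne C\sub X}\bx{-X,C,C}^{-X\cup C}\neg p_C,\qquad\mathsf{Core}_\pi=\bigwedge_{X\in\pi}\mathsf{Core}_X.
\]
Thus $\mathsf{Core}_X$ says that $X$ has formed and that, given the choices of $-X$, no subcoalition can form and guarantee all its members a strictly better outcome. Since preferences are total, these are the relativized cores that \cite{CSW22} defines with nominals. In particular, $\mathsf{Core}_\V$ defines the core.

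\subsection{Deciding Claims about the Core}

\begin{theorem}\label{thm:coop}
Fix a finite set $\V$. For tame formulas with predicate and coalition atoms, satisfiability in finite cooperative games is in \EXP. The same holds for real finite cooperative games.
\end{theorem}
\begin{proof}
The proof of Lemma~\ref{lem:transl} applies unchanged with the atoms $p_X$. It gives a register system on choice profiles. The formula $D_X(-X)$ fails exactly where the $=_X$-class has at least two members. So for real games we add to $\gamma$ the formulas
\[
\All(p_X\wedge p_{-X}\to\EE_XT_X\wedge\EE_X\neg T_X)\qquad(\ve\ne X\ne\V),
\]
where each $T_X$ is a new atom on all the players. We now translate the system into an ordinary register system on strategy profiles.

Let $\pi|X$ be the set of blocks of $\pi$ that meet $X$, and let $X^\pi$ be their union. Then
\begin{equation}\label{eq:blocks}
(\pi,s)=_X(\pi',s')\quad\text{iff}\quad\pi|X=\pi'|X\ \text{ and }\ s=_{X^\pi}s'.
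\end{equation}
Hence a register $r$ on choice profiles amounts to a family of registers on strategy profiles, one for each possible value of $\pi|S_r$. We write $r^\pi$ for the member indexed by $\pi|S_r$, and give it the scope $(S_r)^\pi$. Likewise, a $k$-ary predicate $P$ on actions amounts to a family of predicates on strategies, one for each $k$-tuple of blocks. Let $(Px_1\ldots x_k)^\pi$ be the member indexed by $\pi(x_1),\ldots,\pi(x_k)$, applied to the players of these blocks, listed block by block in a fixed order.

For each $\pi$ take a new atom $F_\pi$ on all the players, standing for $S_\pi$. Let $(\cdot)^\pi$ commute with comparisons and Boolean connectives. Let $(p_X)^\pi$ be $\top$ if $X\in\pi$ and $\bot$ otherwise, and put
\[
(\DD_X\phi)^\pi=\bigwedge_{\pi'|X=\pi|X}\DD_{X^\pi}(F_{\pi'}\to\phi^{\pi'}).
\]
Replace each rule $(\phi,X,\kappa)$ by the rules
\[
\Bigl(F_\pi\wedge\phi^\pi,\ X^\pi,\ \bigvee_{\pi'|X=\pi|X}(F_{\pi'}\wedge\kappa^{\pi,\pi'})\Bigr),
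\]
one for each $\pi$. Here $\kappa^{\pi,\pi'}$ uses $\pi$ for the registers at the current profile, and $\pi'$ for the formulas and registers at the witness. Replace $\gamma$ by the conjunction of $\bigvee_\pi(F_\pi\wedge\gamma^\pi)$ with the following formulas:
\begin{itemize}
\item $\All F_{\{\V\}}$, and $\Ex F_\pi$ for all $\pi$;
\item $\All(F_\pi\to F_{\pi'})$ whenever $\pi$ refines $\pi'$;
\item $\All(u_x^\pi\le u_x^{\pi'})$ for all $x$, $\pi$ and $\pi'$.
\end{itemize}

These last formulas say exactly that the atoms $F_\pi$ and the utilities define a cooperative game. By \eqref{eq:blocks} and induction, $(\pi,s)\models\phi$ iff $s\models\phi^\pi$, for all register formulas $\phi$ and all $s\in S_\pi$. Thus a solution of the new system gives a solution of the old one on a cooperative game. Conversely, a solution of the old system on a cooperative game gives a solution of the new one. For this put $u_x^\pi(s)=u_x(s)$ for all $s\in S$, and give any other register $r^\pi$ the value $0$ on those classes where no choice profile determines it.

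For fixed $\V$ the new system has polynomial size, because the modal depth is at most two. Proposition~\ref{prop:reg} applies.\qed
\end{proof}

\begin{corollary}\label{cor:core}
Fix a finite set $\V$. Let $H$ be a tame formula with predicate and coalition atoms. Let $\Theta$ and $\Theta'$ be conjunctions of formulas $\mathsf{Na}\,X$, $\mathsf{wPa}\,X$, $\mathsf{sPa}\,X$ and $\mathsf{Core}_X$. For each of the formulas
\[
H\to\Ex\Theta\qquad\text{and}\qquad H\to\All(\Theta\to\Theta'),
\]
it is decidable in exponential time whether it holds in all finite cooperative games, and whether it holds in all real ones.
\end{corollary}
\begin{proof}
The negations are $H\wedge\All\neg\Theta$ and $H\wedge\Ex(\Theta\wedge\neg\Theta')$. In negation normal form, $\neg\Theta$ and $\neg\Theta'$ contain no boxes, and the boxes of $\Theta$ are not nested. So both negations are tame.\qed
\end{proof}

\section{Related Works and Conclusion}\label{sec:related}

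\subsection{Related Works}

\noindent\textbf{Comparison with \cite{CSW22} and with work on functional dependence.}
The language, the calculus $\mathsf C$ and the cooperative models are due to Chen, Shi and Wang. Their proofs of completeness and decidability for LPFD unravel a set of types into an infinite tree, and so do not address finite games. Without preferences the logic has the finite model property, as Koudijs proved using Herwig's theorem \cite{K21}. Its complexity was studied through translations to and from the guarded fragment in \cite{BCK22}. With preferences, finite games have additional laws, and Theorem~\ref{thm:main} identifies them.

\medskip\noindent\textbf{Comparison with \cite{DK19} on transitive relations in finite models.}
Danielski and Kiero\'nski proved that finite satisfiability is 2-\EXP-complete for the unary negation fragment with transitive relations, a logic that can speak about intersections of such relations. They work with tree-like models that have boundedly many one-way steps on each transitive path. Our levels $h_y$ follow the same idea. Their paper gives no calculus, and the standard translations of $D_Xy$ and of $\prec_x$ are not in their fragment. The scheme (Max) is a form of L\"ob's principle, and selecting maximal points is a classical method for transitive modal logics \cite{F85}. Lemma~\ref{lem:rank} and Proposition~\ref{prop:tableau} make this selection work for many preorders and all their intersections at once.

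\medskip\noindent\textbf{Comparison with \cite{LOS20,DQ23} and \cite{AHW09} on numerical values and the core.}
Conditions on monotone threads are familiar from description and temporal logics with integer constraints, where they also yield \EXP\ bounds \cite{LOS20,DQ23}. Those results concern possibly infinite, tree-shaped models. Proposition~\ref{prop:reg} concerns finite models, in which values are shared across overlapping equivalence classes. The modal coalitional game logic of \cite{AHW09} expresses the core in games given by characteristic functions, which have no strategy profiles or dependence between actions.

\subsection{Conclusion and Future Work}

For preferences that are preorders, the laws of finite games in LPFD follow from the general laws together with the existence of maximal profiles for single players, and they can be decided in exponential time. For total preferences we have decided the tame fragment, which covers existence and inclusion claims about Nash equilibrium, Pareto optimality and the core.

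Our results do not give a calculus for total preferences, and they do not cover nominals or arbitrary dependence atoms in cooperative games. We have also not bounded the size of the games obtained from Lemma~\ref{lem:abo}. Example~\ref{ex:total} shows that a calculus for utility games would have to exclude infinite descent as well as infinite ascent, although the preference modalities only look upwards. Finding such a calculus is a natural next problem.

\end{document}
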